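# PAC Learning Axis-aligned Rectangles with Respect to Product Distributions from Overlapping Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that axis-aligned rectangles in $\mathbf{Q}^d$ can be learned in polynomial time from multiple-instance examples whose instances overlap. The $n$ instances of an example are successive windows of length $d$, taken at a fixed stride, from one sequence of independent random numbers. Every window has the same unknown product distribution, and the label says whether some window lies in the target rectangle. Stride $d$ is the problem solved by Long and Tan. At stride 1, neighboring instances share all but one of their entries. For every stride, our algorithm runs in time polynomial in $n$, $d$, $1/\epsilon$ and $\log(1/\delta)$, with no condition on the distributions of the entries. In particular, a binary pattern with any number of wildcards can be learned in polynomial time from random strings labelled by whether they contain it. If the entries need not be independent, or the windows need not be identically distributed, the problem is as hard as learning DNF.

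**Keywords:** PAC learning, multiple-instance examples, axis-aligned rectangles, sliding windows, patterns with wildcards

## 1. Introduction

In the multiple-instance model of Dietterich, Lathrop and Lozano-Pérez [5], an example is a collection of $n$ instances, and its label reveals only whether one of them belongs to the target. Their instances were the shapes of a molecule, and their targets were axis-aligned rectangles. Long and Tan [14] proved that such rectangles are learnable in Valiant's PAC model [16] when the instances are drawn independently from a product distribution on $\mathbf{Q}^d$.

Long and Tan remarked that their learner in effect sees $dn$ independent numbers, to which one rectangle is applied in $n$ disjoint places. We ask what happens when those places overlap. This is the situation when a long chain molecule binds if some stretch of it fits a site, or when a signal is flagged if some window of it stays between given bounds.

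In this paper, a window of length $d$ moves along a sequence of independent numbers, $s$ entries at a time, and its $n$ locations give the instances. Each instance still has the same unknown product distribution. Accuracy is still measured on the label of a whole new example. We prove that rectangles are learnable in time

$$\left(\frac{nd}{\epsilon}\log\frac1\delta\right)^{O(1)}$$

for every stride $s$. No relation between $n$ and $d$ is assumed, so all the instances of an example may overlap one another.

The earlier algorithms treat the label of an example as a noisy label for one instance, with a noise rate that is the same for all negative instances. Overlap destroys this property. Suppose the entries are bits, $s=1$, $d=3$, $n\ge2$, and the target requires the middle bit to be 1. The instances $000$ and $101$ are both negative. The first occurs in examples labelled 0, but the second never does.

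Our algorithm instead compares the examples with copies of themselves shifted by one window. Everything cancels except two events: that only the first of $n+1$ windows is positive, and that only the last is. Looking at two entries at a time separates these events and yields a rectangle inside the target. The difficulty is that this rectangle may be much too small. A value that the target allows may never be seen in a lone positive window, because it would make an overlapping window positive too. For example, if $s=1$, $n\ge d$ and the target only requires the first bit to be 1, then a lone positive first window is always $10\cdots0$. The main step of the proof shows that, when both ends of the example are used, only $O(\log((n+d)/\epsilon))$ coordinates can be hidden in this way. The negative examples then identify the coordinates that are still in doubt. On so few coordinates, polynomially many random rectangles cover nearly all of the target from inside, and the harmful ones can be discarded.

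For independent instances, Auer, Long and Srinivasan [2] removed the product assumption, and Blum and Kalai [3] gave a general reduction to learning with classification noise. When $s=d$ their bounds are far better than ours, but neither result applies when $s<d$. For arbitrarily dependent instances the problem is as hard as learning DNF [2]. Sabato and Tishby [15] allow arbitrary dependence, but their algorithm needs an agnostic type of learner for single instances, and no efficient one is known for rectangles. Doran and Ray [6] assume that every negative instance sometimes appears in a negative example, which the instance $101$ above violates.

When the entries are bits, our target is a pattern with wildcards. The label is then a DNF formula whose terms are the shifts of one term, and a variable may occur in many terms. To our knowledge, no polynomial-time algorithm was known even for uniform bits and stride 1. Verbeurgt's algorithm for general DNF [18] takes time $(n+d)^{O(\log(n/\epsilon))}$ in that case. Efficient algorithms are known for patterns without wildcards [10], and, under suitable distributions, for patterns with a constant number of variables [12] and for subsequence patterns [1]. In the study of convolutional networks, Goel, Klivans and Meka [9] handle overlapping windows when the responses of a rectified linear filter are averaged. Brutzkus and Globerson [4] analyze max pooling over disjoint windows.

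Our result has two limitations. First, the degree of the polynomial is a very large absolute constant, about $10^5$ in the proof below, and we have not tried to reduce it. Second, the hypothesis is in general a union of rectangles, as the model of [14] permits. We obtain a single rectangle for binary entries, and a single rectangle with a moderate sample bound for one-sided targets. We do not know whether a single rectangle can always be found efficiently, or whether the theorem extends to two-dimensional windows.

## 2. Definitions and main result

We write $\mathbf{Q}$ for the rationals and $\mathbf{Z}$ for the integers. A *rectangle* is a product of $d$ closed intervals of $\mathbf{Q}$, which may be unbounded. The set of rectangles is $\mathrm{BOXES}_d$. We identify a set with its indicator function.

Choose positive integers $d$, $n$ and $s\le d$. Let $(D_t)_{t\in\mathbf{Z}}$ be distributions over $\mathbf{Q}$ with $D_{t+s}=D_t$ for all $t$. Let $(z_t)_{t\in\mathbf{Z}}$ be independent, with $z_t$ drawn from $D_t$. For $j\in\mathbf{Z}$, the $j$th *instance* is

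$$x_j=(x_{j,1},\dots,x_{j,d})=(z_{js+1},\dots,z_{js+d}).$$

Every instance has the product distribution $D=D_1\times\dots\times D_d$. Replacing each $x_j$ by $x_{j+1}$ does not change the joint distribution of the instances. We refer to this fact as *stationarity*.

For $h:\mathbf{Q}^d\to\{0,1\}$, let $\mathrm{OR}_h=h(x_0)\vee\dots\vee h(x_{n-1})$. An *$n$-example of stride $s$* for a target $r$ is the pair $((x_0,\dots,x_{n-1}),\mathrm{OR}_r)$. Different examples come from independent sequences. The *error* of $h$ is $\Pr(\mathrm{OR}_h\ne\mathrm{OR}_r)$.

An algorithm *$(\epsilon,\delta)$-learns* $\mathrm{BOXES}_d$ from such examples if, for all $D_1,\dots,D_s$ and all $r\in\mathrm{BOXES}_d$, it outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. It is given $d,n,s,\epsilon$ and $\delta$. We assume $0<\epsilon,\delta<1/2$, and measure time on a unit cost RAM. The case $s=d$ is the model of [14].

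Our main result is the following.

**THEOREM 1** *There are an absolute constant $c$ and an algorithm which, for all $d,n,s,\epsilon,\delta$, $(\epsilon,\delta)$-learns $\mathrm{BOXES}_d$ from $n$-examples of stride $s$ in time*

$$O\left(\left(\frac{nd}{\epsilon}\log\frac1\delta\right)^{c}\right).$$

*Its hypothesis is a union of rectangles.*

In two special cases we can say more.

**THEOREM 2** *Polynomial-time learning is possible with a single rectangle as the hypothesis if either*

(a) *every $D_t$ is supported on $\{0,1\}$, or*

(b) *the target has the form $\prod_k(-\infty,b_k]$.*

*In case* (b), *$O\left(\frac{n^2d^4(n+d)^2}{\epsilon^4}\log\frac{nd}{\epsilon\delta}\right)$ examples suffice.*

We first reduce the problem to one with logarithmically many unknown intervals (Section 3), and then solve that problem (Section 4). Theorem 1 follows from Lemmas 6 and 8. Section 5 shows what is lost if independence or stationarity is dropped.

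## 3. Reducing to a low-dimensional problem

### 3.1. Definitions

Fix the target $r=\prod_{k=1}^d I_k$, where $I_k=[a_k,b_k]$. Let $y=\mathrm{OR}_r$ and $p=\Pr(y=1)$. Throughout this section we assume

$$\epsilon/2\le p\le 1-\epsilon/2. \tag{1}$$

Other values of $p$ are dealt with in the proof of Theorem 1. Set

$$\gamma=\frac{\epsilon}{4(n+d)},\qquad \eta=\frac{\epsilon}{4nd},\qquad \tau=\frac{\gamma\eta}{800d}.$$

Since $\eta\le 1/(8d)$, we have $8d^2\tau\le\gamma/20$.

We call $k\in\{1,\dots,d\}$ a *coordinate* and $t\in\mathbf{Z}$ a *position*. Instance $x_j$ *fails at position $t$* if $t=js+k$ for a coordinate $k$ with $z_t\notin I_k$. An instance is *positive* if it fails nowhere, and *negative* otherwise. Define two events:

- $F$: the first of $x_0,\dots,x_n$ is positive and the others are negative.
- $L$: the last of $x_0,\dots,x_n$ is positive and the others are negative.

These events involve one more instance than an example contains.

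A *ray* is an open or closed half-line. An *outline* of $r$ consists of intervals $\hat I_k\subseteq I_k$, one for each coordinate, and a set $U$ of coordinates such that

$$D_k(I_k-\hat I_k)\le\eta\quad\text{for all }k\notin U.$$

Our goal in this section is to find an outline in which $U$ is small.

### 3.2. The two ends of an example

We begin by showing that $F$ and $L$ are not rare. The first step is the calculation behind Kac's recurrence theorem [11].

**LEMMA 1** $\Pr(F)=\Pr(L)\ge\gamma$.

**Proof:** Let $\nu_m$ be the probability that $m$ given consecutive instances are all negative. By stationarity,

$$\nu_m-\nu_{m+1}=\Pr(x_0\text{ is positive and }x_1,\dots,x_m\text{ are negative}),$$

and the same holds with the order of $x_0,\dots,x_m$ reversed. Thus $\Pr(F)=\Pr(L)=\nu_n-\nu_{n+1}$, and $\nu_m-\nu_{m+1}$ is nonincreasing in $m$.

The instances $x_0,\dots,x_{n-1}$ share no position with $x_{n+d},\dots,x_{2n+d-1}$, so $\nu_{2n+d}\le\nu_n^2$. Since $\nu_n=1-p$,

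$$p(1-p)\le\nu_n-\nu_{2n+d}=\sum_{m=n}^{2n+d-1}(\nu_m-\nu_{m+1})\le(n+d)\Pr(F).$$

By (1), $p(1-p)\ge\epsilon/4$. □

The learner cannot tell whether $F$ or $L$ occurred in a given example. The next lemma shows that it can nevertheless find the range of values that the positive instance takes on these events.

**LEMMA 2** *There is a polynomial-time algorithm which uses $O(\tau^{-2}\log\frac{d}{\tau\delta})$ examples and, with probability at least $1-\delta/8$, finds nonempty intervals $\hat I_k=[\hat a_k,\hat b_k]\subseteq I_k$ such that, for every $k$,*

$$\Pr(F,\ x_{0,k}\notin\hat I_k)\le 8d\tau\qquad\text{and}\qquad\Pr(L,\ x_{n,k}\notin\hat I_k)\le 8d\tau. \tag{2}$$

**Proof:** For coordinates $k,l$ and rays $V,W$, define

$$\Delta_{k,l}(V,W)=\Pr(y=1,\ x_{0,k}\in V,\ x_{n,l}\in W)-\Pr(y=1,\ x_{-1,k}\in V,\ x_{n-1,l}\in W).$$

Let $y'=r(x_1)\vee\dots\vee r(x_n)$. By stationarity, the second probability equals $\Pr(y'=1,\ x_{0,k}\in V,\ x_{n,l}\in W)$. The difference $y-y'$ is $1$ on $F$, is $-1$ on $L$, and is $0$ otherwise. Hence

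$$\Delta_{k,l}(V,W)=\Pr(F,\ x_{0,k}\in V,\ x_{n,l}\in W)-\Pr(L,\ x_{0,k}\in V,\ x_{n,l}\in W). \tag{3}$$

To estimate $\Delta_{k,l}$ we need $x_{-1}$ and $x_n$, that is, $s$ more entries on each side of an example. These entries are independent of the example and its label. We copy the left ones from the first $s$ coordinates of an instance in a second example. We copy the right ones from the last $s$ coordinates of an instance in a third. By periodicity, the padded example has exactly the required distribution.

For fixed $k,l$, each of the two probabilities defining $\Delta_{k,l}$ ranges over a class of events of VC-dimension at most 4. For such a class, $O(\alpha^{-2}\log\frac1{\alpha\beta})$ samples estimate all probabilities to within $\alpha$, except with probability $\beta$ [17]. So, with the stated number of examples and probability at least $1-\delta/8$, every empirical value $\hat\Delta_{k,l}(V,W)$ is within $\tau$ of $\Delta_{k,l}(V,W)$. Assume this from now on.

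Call a ray $V$ *confirmed for $k$* if, for some $l$ and some ray $W$,

$$\hat\Delta_{k,l}(V,W)>\tau\qquad\text{or}\qquad\hat\Delta_{l,k}(W,V)<-\tau.$$

If $V$ is confirmed for $k$, then (3) gives $\Pr(F,\ x_{0,k}\in V)>0$ or $\Pr(L,\ x_{n,k}\in V)>0$. In either case $V$ meets $I_k$.

Suppose instead that $V$ is not confirmed for $k$. The complement of each $I_l$ consists of at most two rays. If $W$ is one of them, the second term of (3) vanishes, so

$$\Pr(F,\ x_{0,k}\in V,\ x_{n,l}\in W)=\Delta_{k,l}(V,W)\le2\tau.$$

On $F$ the instance $x_n$ is negative, so $x_{n,l}\in W$ for one of these at most $2d$ pairs $(l,W)$. Summing over the pairs, and arguing in the same way for $L$ with $-\Delta_{l,k}(W,V)$, we get

$$\Pr(F,\ x_{0,k}\in V)\le4d\tau\qquad\text{and}\qquad\Pr(L,\ x_{n,k}\in V)\le4d\tau. \tag{4}$$

Let $S$ be the set of numbers occurring in the padded sample. The empirical values depend on a ray only through its intersection with $S$, so confirmation can be decided in polynomial time. Let $\hat a_k$ be the least $v\in S$ such that $(-\infty,v]$ is confirmed for $k$. Let $\hat b_k$ be the greatest $v\in S$ such that $[v,\infty)$ is confirmed for $k$. Both exist: since $\Pr(F)>4d\tau$, sufficiently large rays in either direction contain $S$ and violate (4).

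Confirmed rays meet $I_k$, so $a_k\le\hat a_k$ and $\hat b_k\le b_k$. The ray $(-\infty,\hat a_k)$ is not confirmed, because it either misses $S$ or agrees on $S$ with $(-\infty,v]$ for some $v\in S$ below $\hat a_k$. Likewise, $(\hat b_k,\infty)$ is not confirmed. Applying (4) to these two rays gives (2). Finally, $\hat I_k$ is nonempty because $8d\tau<\Pr(F)$. □

### 3.3. Few coordinates are hidden

To deduce from (2) that $\hat I_k$ is close to $I_k$, we must be able to change one entry of the positive instance while the other instances stay negative. For each coordinate $k$, define two more events:

- $F_k$: $x_0$ fails at no position other than $k$, and each of $x_1,\dots,x_n$ fails at some position other than $k$.
- $L_k$: $x_n$ fails at no position other than $ns+k$, and each of $x_0,\dots,x_{n-1}$ fails at some position other than $ns+k$.

Then $F_k$ is independent of $x_{0,k}=z_k$, and $L_k$ is independent of $x_{n,k}=z_{ns+k}$. Call $k$ *hidden* if

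$$\Pr(F\cap F_k)<\gamma/10\qquad\text{and}\qquad\Pr(L\cap L_k)<\gamma/10.$$

We will use the following form of Finner's inequality. Applying it to exponential moments, as we do, gives bounds of the kind proved for read-$k$ families in [8].

**LEMMA 3 ([7])** *Let $f_1,\dots,f_m$ be bounded nonnegative functions of finitely many independent random variables. Suppose each variable is an argument of at most $\kappa$ of the functions, where $\kappa\ge1$. Then*

$$\mathbf{E}\prod_j f_j\le\prod_j\left(\mathbf{E}f_j^{\kappa}\right)^{1/\kappa}.$$

Let $q_k=1-D_k(I_k)$, and fix a coordinate $k^*$ that maximizes $q_k$. Let $H=\{k:q_k\ge1/8\}$ and $\kappa=|H|$. The following notions are used only in the analysis.

- Position $t$ is *extreme* if $z_t\notin I_k$ for some coordinate $k\notin H$ with $k\equiv t\pmod s$.
- Instance $x_j$ *leans on* position $js+k$ if $k\in H-\{k^*\}$, $x_{j,k}\notin I_k$, and $x_{j,l}\in I_l$ for all $l\in H-\{k\}$.
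- Position $t$ is *tied* if it is extreme or some instance leans on it.

The next lemma says that an event which makes many given positions likely to be tied must be exponentially unlikely. The rate does not depend on how much the instances overlap.

**LEMMA 4** *Let $E$ be any event with $\Pr(E)\ge\gamma$. Then at most $20000\ln(1/\gamma)$ positions $t$ satisfy $\Pr(t\text{ is tied}\mid E)>9/10$.*

**Proof:** Let $K$ be a finite set of such positions, and let $\lambda=1/400$. Let $X$ be the number of extreme positions in $K$, and let $Y$ be the number of instances that lean on a member of $K$. An instance leans on at most one position, so

$$0.9|K|\le\mathbf{E}(X+Y\mid E). \tag{5}$$

We bound the exponential moments of $X$ and $Y$ without conditioning.

The values that make position $t$ extreme form a union of left rays and right rays, each of probability less than $1/8$ under $D_t$. Rays in the same direction are nested, so $t$ is extreme with probability at most $1/4$. By independence,

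$$\mathbf{E}e^{\lambda X}\le\exp\left(|K|(e^\lambda-1)/4\right)\le\exp(0.26\lambda|K|). \tag{6}$$

We claim that

$$\mathbf{E}e^{\lambda Y}\le\exp(0.6\lambda|K|). \tag{7}$$

If $H$ is empty then $Y=0$. So assume that it is not, in which case $k^*\in H$. The probability that a given instance leans on some position is

$$\pi=\sum_{k\in H-\{k^*\}}\pi_k,\qquad\text{where}\quad\pi_k=q_k\prod_{l\in H-\{k\}}(1-q_l).$$

By the definition of $H$, $\pi\le\kappa(7/8)^{\kappa-1}$.

We also have $\pi\le1/2$. If $q_{k^*}\ge1/2$, this is because a leaning instance satisfies coordinate $k^*$. Otherwise every $q_l$ is less than $1/2$. A leaning instance violates an odd number of the coordinates in $H$, and this has probability $\frac12\left(1-\prod_{l\in H}(1-2q_l)\right)\le\frac12$.

Together, the two bounds give

$$\pi e^{\lambda\kappa}\le0.6. \tag{8}$$

Indeed, for $\kappa\le72$ the left side is at most $e^{0.18}/2<0.6$. For $\kappa\ge73$ it is at most $\kappa(7/8)^{\kappa-1}e^{\kappa/400}$, which is decreasing in this range and is less than $0.01$ at $\kappa=73$.

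Write $Y=\sum_jY_j$, where $Y_j$ indicates that $x_j$ leans on a member of $K$. Only finitely many $Y_j$ can be nonzero. For a position $t$ and a coordinate $k$, at most one $j$ satisfies $t=js+k$. It follows that $\sum_j\mathbf{E}Y_j\le|K|\pi$. Also, $Y_j$ depends only on the positions $js+k$ with $k\in H$, so each $z_t$ is an argument of at most $\kappa$ of the $Y_j$. By Lemma 3,

$$\mathbf{E}e^{\lambda Y}\le\prod_j\left(1+(e^{\lambda\kappa}-1)\mathbf{E}Y_j\right)^{1/\kappa}\le\exp\left(|K|\pi\,\frac{e^{\lambda\kappa}-1}{\kappa}\right)\le\exp\left(\lambda|K|\pi e^{\lambda\kappa}\right).$$

With (8), this proves (7).

For any bounded random variable $Z$, Jensen's inequality gives

$$\exp\left(\lambda\mathbf{E}(Z\mid E)\right)\le\mathbf{E}(e^{\lambda Z}\mid E)\le\gamma^{-1}\mathbf{E}e^{\lambda Z}.$$

Applying this to $X$ and to $Y$, and using (5), (6) and (7), we obtain

$$0.9|K|\le0.86|K|+800\ln(1/\gamma).$$

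Hence $|K|\le20000\ln(1/\gamma)$. □

Lemma 4 would be false if instances could lean through $k^*$. If $q_{k^*}$ is close to 1 and the other coordinates are unconstrained, then nearly every position is the only failure of some instance. We avoid $k^*$ by choosing which end of the example to use.

**LEMMA 5** *At most $40000\ln(1/\gamma)$ coordinates are hidden.*

**Proof:** Let $k\le k^*$, and suppose that $F$ occurs but $F_k$ does not. Then some $x_j$ with $1\le j\le n$ fails at position $k$ and nowhere else. In $x_j$, that position is coordinate $l=k-js<k^*$. If $l\notin H$, position $k$ is extreme. If $l\in H$, then $x_j$ leans on it. So position $k$ is tied.

If $k$ is hidden, Lemma 1 gives $\Pr(F_k\mid F)<1/10$, and therefore $\Pr(k\text{ is tied}\mid F)>9/10$. By Lemma 4 with $E=F$, at most $20000\ln(1/\gamma)$ coordinates $k\le k^*$ are hidden.

Now let $k>k^*$, and suppose that $L$ occurs but $L_k$ does not. Then some $x_j$ with $0\le j<n$ fails only at position $ns+k$. In $x_j$, that position is coordinate $k+(n-j)s>k^*$, so again it is tied. Lemma 4 with $E=L$ gives the same bound for these coordinates. □

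### 3.4. Reduction

The learner does not know which coordinates are hidden. It therefore encloses each $I_k$ from outside, and checks whether the inner and outer intervals nearly agree.

**LEMMA 6** *Under assumption* (1), *there is an algorithm which runs in time polynomial in $n,d,1/\epsilon$ and $\log(1/\delta)$ and, with probability at least $1-\delta/2$, outputs an outline of $r$ with $|U|\le40000\ln(1/\gamma)$.*

**Proof:** The algorithm has three steps, each using fresh examples.

- It obtains $\hat I_1,\dots,\hat I_d$ from Lemma 2.
- It draws $\left\lceil\frac{400}{\gamma\eta}\ln\frac{8d}{\delta}\right\rceil$ examples. A number $v$ is a *witness for $k$* if an example labelled 0 contains an instance whose $k$th coordinate is $v$ and whose $l$th coordinate is in $\hat I_l$ for all $l\ne k$. Let $J_k$ be the largest interval that contains $\hat I_k$ and contains no witness for $k$.
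- It estimates each $D_k(J_k-\hat I_k)$ from the first instances of $O(\eta^{-2}\log(d/\delta))$ examples. It lets $U$ be the set of $k$ whose estimate exceeds $\eta/2$.

The first step fails with probability at most $\delta/8$. By Hoeffding's bound, all estimates in the third step are accurate to within $\eta/4$, except with probability $\delta/8$. Assume that neither failure occurs.

Since $\hat I_l\subseteq I_l$ for all $l$, a witness for $k$ lies outside $I_k$. Hence $\hat I_k\subseteq I_k\subseteq J_k$. For $k\notin U$ we get $D_k(I_k-\hat I_k)\le3\eta/4$, so the output is an outline.

By Lemma 5, it remains to show that, except with probability $\delta/4$, every member of $U$ is hidden. Fix a coordinate $k$ that is not hidden, and suppose first that $\Pr(F\cap F_k)\ge\gamma/10$.

If $F_k$ occurs and $z_k\in I_k-\hat I_k$, then $F$ occurs and $x_{0,k}\notin\hat I_k$. Since $F_k$ is independent of $z_k$, (2) gives

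$$D_k(I_k-\hat I_k)\le\frac{8d\tau}{\gamma/10}=\frac{\eta}{10}. \tag{9}$$

Next, let $G$ be the event that $F_k$ occurs and $x_{0,l}\in\hat I_l$ for all $l\ne k$. It too is independent of $z_k$. By (2),

$$\Pr(G)\ge\gamma/10-8d^2\tau\ge\gamma/20.$$

If $G$ occurs in the sequence underlying an example and $z_k\notin I_k$, then the example is labelled 0 and $z_k$ is a witness for $k$.

We claim that $D_k(J_k\cap(b_k,\infty))\le\eta/20$, except with probability $\delta/(8d)$. This is immediate if $D_k((b_k,\infty))\le\eta/20$. Otherwise, let $\beta$ be the least real number with $D_k((b_k,\beta])\ge\eta/20$, so that $D_k((b_k,\beta))\le\eta/20$. Each example of the second step supplies a witness in $(b_k,\beta]$ with probability at least $\gamma\eta/400$. The probability that none does is at most $\delta/(8d)$. One such witness forces $J_k\cap(b_k,\infty)\subseteq(b_k,\beta)$, which proves the claim.

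The same argument applies to the left of $a_k$. With (9), we conclude that $D_k(J_k-\hat I_k)\le\eta/5$, except with probability $\delta/(4d)$. In that case $k\notin U$, since $\eta/5+\eta/4<\eta/2$.

If instead $\Pr(L\cap L_k)\ge\gamma/10$, use the second inequality of (2). By stationarity, we may shift $L$ and $L_k$ so that they concern $x_{-1},\dots,x_{n-1}$. The argument is then the same, with the witnesses supplied by the last instance of each example. A union bound over $k$ completes the proof. □

## 4. Solving the low-dimensional problem

Trying all endpoints for the coordinates in $U$ at accuracy $\eta$ would take time $(1/\eta)^{\Theta(|U|)}$, which is not polynomial. Instead we cover the target with random rectangles. For $x\in r$, define

$$w(x)=\prod_{k\in U}D_k([a_k,x_k])\,D_k([x_k,b_k]),$$

where, in this section, $x_k$ denotes the $k$th coordinate of the point $x$. If $u$ and $v$ are drawn independently from $D$, then $w(x)$ is the probability that

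$$a_k\le u_k\le x_k\le v_k\le b_k\quad\text{for all }k\in U. \tag{10}$$

We first show that $w$ is seldom very small.

**LEMMA 7** *For every $\xi>0$, $D\{x\in r:w(x)<\xi\}\le2^{|U|}\xi^{1/4}$.*

**Proof:** Draw $x$ from $D$. Let $A_k=D_k([a_k,x_k])$ and $B_k=D_k([x_k,b_k])$, and let $\chi_k$ indicate that $x_k\in I_k$. A product containing $\chi_k$ is taken to be zero when $\chi_k=0$.

For $t\ge0$, the values $x_k\in I_k$ with $A_k\le t$ form an initial segment of $I_k$ of probability at most $t$. Therefore

$$\mathbf{E}\left(\chi_kA_k^{-1/2}\right)\le\int_0^\infty\min\{1,t^{-2}\}\,dt=2.$$

The same holds for $B_k$. By the Cauchy–Schwarz inequality, $\mathbf{E}\left(\chi_k(A_kB_k)^{-1/4}\right)\le2$. The coordinates are independent, so the integral of $w^{-1/4}$ over $r$ with respect to $D$ is at most $2^{|U|}$. Markov's inequality finishes the proof. □

The next algorithm lists candidates and discards those contradicted by a negative example. This device is standard in learning DNF [13, 16, 18].

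**LEMMA 8** *There is an algorithm which, given an outline of $r$, runs in time polynomial in $2^{|U|},n,d,1/\epsilon$ and $\log(1/\delta)$ and, with probability at least $1-\delta/4$, outputs a union of rectangles whose error is at most $\epsilon$.*

**Proof:** Let

$$\xi=\left(\frac{\epsilon}{16n2^{|U|}}\right)^4\qquad\text{and}\qquad N=\left\lceil\frac1\xi\ln\frac{128n}{\epsilon\delta}\right\rceil.$$

The algorithm proceeds as follows.

- It takes the first instances of $2N$ examples and groups them into pairs $(u,v)$. Each pair gives a *candidate* rectangle, whose $k$th side is $[u_k,v_k]$ for $k\in U$ and $\hat I_k$ for $k\notin U$. A candidate may be empty.
- It draws $\left\lceil\frac{2N}{\epsilon}\ln\frac{8N}{\delta}\right\rceil$ more examples, and discards each candidate that contains an instance of an example labelled 0.
- It outputs the union $h$ of the remaining candidates.

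We first bound the probability that $\mathrm{OR}_r=1$ and $\mathrm{OR}_h=0$. Call $x\in r$ *missed* if no pair satisfies (10). If $w(x)\ge\xi$, then $x$ is missed with probability at most $e^{-N\xi}\le\epsilon\delta/(128n)$. By Markov's inequality, except with probability $\delta/8$, the missed points with $w(x)\ge\xi$ have total probability at most $\epsilon/(16n)$. By Lemma 7, the points of $r$ with $w(x)<\xi$ also have probability at most $\epsilon/(16n)$.

Suppose that $x\in r$ is not missed and that $x_k\in\hat I_k$ for all $k\notin U$. Then $x$ lies in a candidate contained in $r$, and such a candidate is never discarded. Hence

$$D(r-h)\le\frac{\epsilon}{8n}+d\eta=\frac{3\epsilon}{8n}.$$

Each of the $n$ instances has distribution $D$, so $\Pr(\mathrm{OR}_r=1,\ \mathrm{OR}_h=0)\le3\epsilon/8$.

For the other kind of error, call a candidate $g$ *harmful* if $\Pr(\mathrm{OR}_r=0,\ \mathrm{OR}_g=1)>\epsilon/(2N)$. A harmful candidate survives the second step with probability at most $\delta/(8N)$. So, except with probability $\delta/8$, none survives, and then $\Pr(\mathrm{OR}_r=0,\ \mathrm{OR}_h=1)\le\epsilon/2$. □

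**Proof of Theorem 1:** As in [14], we first remove the cases in which the label is nearly constant. Using $O(\epsilon^{-2}\log(1/\delta))$ examples, compute an estimate $\hat p$ that is within $\epsilon/4$ of $p$, except with probability $\delta/4$. Output $\emptyset$ if $\hat p\le3\epsilon/4$, and $\mathbf{Q}^d$ if $\hat p\ge1-3\epsilon/4$. In these cases the error is at most $\epsilon$.

Otherwise (1) holds, and we run the algorithm of Lemma 6. If one of its steps is undefined, or if $|U|>40000\ln(1/\gamma)$, it has failed and we output $\emptyset$. If not, we run the algorithm of Lemma 8. Since

$$2^{|U|}\le\left(\frac{4(n+d)}{\epsilon}\right)^{40000\ln2},$$

the running time is as claimed. The total probability of failure is at most $\delta/4+\delta/2+\delta/4$. □

**Proof of Theorem 2:** Remove the nearly constant cases as above.

For (a), obtain an outline from Lemma 6. Form the $3^{|U|}$ rectangles whose $k$th side is $\hat I_k$ for $k\notin U$, and is one of $[0,0]$, $[1,1]$ and $[0,1]$ for $k\in U$. One of them agrees with $r$ on the coordinates in $U$, as far as binary values are concerned, and so has error at most $nd\eta=\epsilon/4$. Using $O(\epsilon^{-2}(|U|+\log(1/\delta)))$ fresh examples, estimate all their errors to within $\epsilon/4$, except with probability $\delta/4$. Output the rectangle with the smallest estimate.

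For (b), run only the algorithm of Lemma 2, and output $\prod_k(-\infty,\hat b_k]$. Increasing $z_k$ within $I_k$ keeps $x_0$ positive and preserves every failure of the other instances. So $\Pr(F\mid z_k=v)$ is nondecreasing for $v\in I_k$. Its average over $(\hat b_k,b_k]$ is therefore at least its average over $I_k$, which is at least $\Pr(F)\ge\gamma$. By (2),

$$\gamma\,D_k((\hat b_k,b_k])\le\Pr(F,\ z_k\in(\hat b_k,b_k])\le8d\tau.$$

Thus $D_k((\hat b_k,b_k])\le\eta$ for every $k$, and the error is at most $nd\eta<\epsilon$. The sample bound follows from Lemma 2, since $1/\tau=O(nd^2(n+d)/\epsilon^2)$. □

## 5. Dropping either assumption

At stride 1, our model requires the sequence to be both independent and stationary. We now show that either property alone leaves a problem as hard as learning DNF. The construction adapts the idea, used in [2], of giving each term of a formula its own coordinates and its own instance. Hypotheses are assumed to be evaluable in polynomial time.

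**THEOREM 3** *Consider learning $\mathrm{BOXES}_d$ from $n$-examples of stride 1.*

(a) *If this is possible in polynomial time whenever the $z_t$ are independent, then DNF formulas are learnable in polynomial time from uniformly random examples.*

(b) *If this is possible in polynomial time whenever $(z_t)$ is stationary, then DNF formulas are learnable in polynomial time with respect to every distribution.*

**Proof:** Let $C_0\vee\dots\vee C_{\ell-1}$ be a formula over $u_1,\dots,u_m$ with no contradictory term. For $1\le i\le m$ and $0\le j<\ell$, set

$$I_{i\ell-j}=\begin{cases}[1/2,\,1]&\text{if }C_j\text{ contains }u_i,\\ [0,\,1/2]&\text{if }C_j\text{ contains }\bar u_i,\\ [0,\,1]&\text{otherwise.}\end{cases}$$

All these intervals contain $1/2$.

For (a), let $d=m\ell$ and $n=\ell$. Given a uniformly random assignment $u$, set $z_{i\ell}=u_i$ for $1\le i\le m$, and $z_t=1/2$ elsewhere. These entries are independent. Instance $x_j$ has $u_i$ in coordinate $i\ell-j$, so it is positive exactly when $u$ satisfies $C_j$.

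For (b), let $d=n=(m+1)\ell$, and set $I_k=[0,2]$ for $m\ell<k\le d$. Given $u$, form a sequence $\zeta$ of period $d$ with $\zeta_{i\ell}=u_i$ for $1\le i\le m$, with $\zeta_d=2$, and with the rest of the period equal to $1/2$. Let $z$ be $\zeta$ shifted by a uniformly random amount modulo $d$. Then $z$ is stationary, whatever the distribution of $u$. The instances are the vectors $(\zeta_{j+1},\dots,\zeta_{j+d})$ for $0\le j<d$, in some order. The $j$th of these has the value 2 in coordinate $d-j$, so it is negative when $j\ge\ell$. When $j<\ell$, it is positive exactly when $u$ satisfies $C_j$.

In both cases the instances are constructed without knowledge of the terms, and their label is the value of the formula on $u$. A hypothesis of error at most $\epsilon$ therefore predicts the formula with error at most $\epsilon$. □
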